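# The sample complexity of forecasting overparameterized meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meta-learning uses source tasks to find a representation with which a new task can be learned from few samples. We ask how much source data is needed just to find out how good the best representation is. We study linear regression with Gaussian features in $d$ dimensions, unknown task and feature covariances, and bounded signal-to-noise ratio. The new task has $n$ samples and each source task has $m$, where $2\le m\le n$ and $d\ge n^{1+\delta}$.

In the worst case, no useful representation can be learned from $o(T_0)$ source tasks, where $T_0=dn^2/m^2$. We prove that the number of tasks needed to estimate the optimal few-shot risk to accuracy $\epsilon$ is
$$\Theta\Big(T_0\,\big(\log(1/\epsilon)/\log n\big)^4\Big),\qquad n^{-c}\le\epsilon\le c .$$
No rank, eigengap or condition number is assumed. If the eigenvalues of the whitened task covariance are $O(1/n)$, the answer drops to $T_0\,n^{-\Theta(1/\log(1/\epsilon))}$. The lower bounds use Gaussian tasks when $d\le n^{2-\delta}$, and sub-Gaussian tasks otherwise. The estimator is computed from the characteristic polynomial of a method-of-moments matrix.

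## 1. Introduction

Representation learning is expensive, and one would like to know in advance what it will deliver. Sun et al. (2021) gave a precise account of its benefit for linear regression tasks with general covariances. They showed that the best representation reweights the features and can be much wider than the number of shots. Its risk is determined by the eigenvalues of the task covariance in whitened coordinates.

They also asked how meta-learning can succeed when the source data is scarcer than the degrees of freedom of the representation. For general covariances there is a barrier. With $o(T_0)$ source tasks, no learned representation need beat the zero predictor by more than $o(1)$ (Proposition 1). When $m\asymp n$, this barrier lies at $nd$ samples in total, the parameter count of a representation of width $n$.

The barrier concerns the eigenvectors of the task covariance. The value of the best representation, and the width it needs, depend only on the eigenvalues. This leads to two questions.

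**Q1:** Can the optimal few-shot risk be estimated before any useful representation can be learned?

**Q2:** How far below $T_0$ does this remain possible?

**Contributions:** We answer both questions under the assumptions of Section 2. These are Gaussian features, tasks that are linear images of independent coordinates, bounded signal-to-noise ratio, $2\le m\le n$, and $d\ge n^{1+\delta}$.

• **A fourth-power law.** With $T\le T_0$ tasks and arbitrary covariances, the minimax error is $n^{-\Theta((T/T_0)^{1/4})}$ up to constant factors. Consistent estimation is therefore possible exactly when $T\gg T_0/\log^4 n$. Theorem 1 also gives the order of the exponent under any bound $L/n$ on the top eigenvalue, for $L\ge1$.

• **A determinant estimator.** We estimate $\det(I+z\Sigma)$ within a factor of two over a long range of $z$, where $\Sigma$ is the whitened task covariance (Theorem 2). Large eigenvalues need no separate treatment. At the same threshold $T_0/\log^4 n$, the estimator recovers the optimal risk at all widths $R\ge n\sqrt{T/T_0}$ (Theorem 3).

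• **A matching lower bound.** We exchange eigenvalues one at a time, which reduces a problem of growing rank to a problem with one spike. The hard tasks are Gaussian if $d\le n^{2-\delta}$. For larger $d$ they have random-sign coordinates.

**Notation:** We write $T,m,n$ for the quantities $n_{\rm task},n_{\rm spt},n_{\rm fs}$ of Sun et al. The positive constants $c,C$ depend only on $\delta$ unless stated otherwise, and may change from line to line. We write $e_k(M)$ for the sum of the principal $k\times k$ minors of $M$, and $(N)_k=N(N-1)\cdots(N-k+1)$.

### 1.1. Prior Art

Kong et al. (2020), Tripuraneni et al. (2021) and Du et al. (2021) analyze the recovery of a shared subspace. Niu et al. (2024) and Cai et al. (2026) prove sharp rates for it, and the scale $T_0$ appears in the former when the rank is of order $n$. Jin et al. (2024) estimate a general task covariance and use it in ridge regression. Njaradi et al. (2026) study the best representation size in a high-dimensional model. These works concern learning and using the representation. We know of no earlier minimax result on estimating its value.

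The closest statistical work is by Kong and Valiant. They estimate the best risk of a single regression from sublinear data (2018). They also estimate a covariance spectrum from directly observed vectors, using unbiased estimates of its moments (2017). That guarantee scales with an upper bound on the eigenvalues, and our polynomial saving for flat spectra is of the same kind.

The closest analogue of the fourth-power law is in quantum state estimation. Pelecanos et al. (2025) estimate the spectrum of a $d$-dimensional state from unentangled measurements, using a fraction $O((\log\log d/\log d)^4)$ of the copies needed for tomography. Our estimator avoids the $\log\log$ loss in our model, and we prove that its order is optimal.

Several tools are borrowed. Pairing polynomial approximation with moment matching is standard in distribution property estimation (Valiant & Valiant, 2011), and our scalar priors follow Wu and Yang (2019). Unbiased estimation of a determinant from rank-one samples is classical (van der Vaart, 1965). Bordenave et al. (2022) control characteristic polynomials of random matrices through orthogonal expansions. Conditioned second moments for spiked models appear in Perry et al. (2018).

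## 2. Problem Setup

Fix $\delta\in(0,1/2]$. Throughout, $n$ exceeds a constant depending on $\delta$, and
$$2\le m\le n,\qquad d\ge n^{1+\delta}.$$

**Definition 1 (Tasks and data).** A task is $\beta=Wg\in\mathbb R^d$ for a fixed matrix $W$. The coordinates of $g$ are independent, with mean zero, variance one and fourth moment at most three. A sample from the task is $(x,y)$, where
$$x\sim\mathcal N(0,\Sigma_X),\qquad y=x^\top\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),$$
with $x,\varepsilon,\beta$ independent and $\Sigma_X\succ0$. The source data consists of $T$ independent tasks with $m$ independent samples each.

This includes Gaussian tasks with any covariance $\Sigma_\beta=WW^\top$. Let $\Sigma=\Sigma_X^{1/2}\Sigma_\beta\Sigma_X^{1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The label variance is $\tau=\operatorname{tr}\Sigma+\sigma^2$.

**Definition 2 (Instances).** For $1\le L\le\infty$, the class $\mathcal P(L)$ consists of all instances with
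$$\tau\le1,\qquad \sigma^2\ge\delta,\qquad \lambda_1\le L/n .$$
The estimator does not know $W$, $\Sigma_X$, $\sigma$ or the law of $g$.

**Definition 3 (Optimal few-shot risk).** A new task provides $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. A learner of width $R$ consists of a representation $\Lambda\in\mathbb R^{R\times d}$ and a head $\hat\alpha=A(X\Lambda^\top)\,y$, where $A$ is any matrix-valued function. Its risk is $\mathbb E(y'-\hat\alpha^\top\Lambda x')^2$ on a fresh sample from that task. Let $\mathrm{risk}^*_R$ be the infimum of this risk, and let $\mathrm{risk}^*=\mathrm{risk}^*_d$.

Ridge regression and minimum-norm interpolation are both such heads. For Gaussian tasks, $\mathrm{risk}^*$ is the Bayes risk. By Lemma 1, allowing only interpolation, as Sun et al. do, changes $\mathrm{risk}^*$ by $O(n/d)$.

**Definition 4 (Minimax error).** Let $\epsilon^*(T,L)$ be the infimum of all $\epsilon$ for which some function $\hat r$ of the source data satisfies $\mathbb P(|\hat r-\mathrm{risk}^*|>\epsilon)\le1/4$ on every instance in $\mathcal P(L)$.

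## 3. Main Results

For $1\le T\le T_0=dn^2/m^2$, define
$$u=\sqrt{T_0/T},\qquad \ell=\min\{L,u\},\qquad \Phi=\frac{\log n}{\sqrt\ell\,\log(2u/\ell)} .$$

**Theorem 1.** *In the setting of Section 2, for all $T\le T_0$ and $1\le L\le\infty$,*
$$c\,e^{-C\Phi}\ \le\ \epsilon^*(T,L)\ \le\ C\,e^{-c\Phi}.$$
*Algorithm 1 attains the upper bound with polynomially many arithmetic operations. The lower bound holds with $\Sigma_X=I$ and random-sign coordinates $g$. If $d\le n^{2-\delta}$, it also holds with $\Sigma_X=I$ and Gaussian tasks.*

**Corollary 1.** *For $n^{-c}\le\epsilon\le c$, the least $T$ with $\epsilon^*(T,L)\le\epsilon$ is given by Table 1. In the second row, all constants may depend on $L$.*

| Spectrum | Necessary and sufficient number of tasks |
|---|---|
| arbitrary ($L=\infty$) | $\Theta\big(T_0(\log(1/\epsilon)/\log n)^4\big)$ |
| flat ($L$ fixed) | $T_0\,n^{-\Theta(1/\log(1/\epsilon))}$ |

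*Table 1. Sample complexity of estimating the optimal few-shot risk.*

The fourth power arises as follows. The data determines about $\log n$ moments of the spectrum at scale $u/n$. Polynomials of degree $k$ resolve a fraction $1/k^2$ of an interval near its endpoint. The risk depends on the spectrum at scale $1/n$, so we need $u\lesssim\log^2n$. Finally, $T=T_0/u^2$.

Since $\log(2u)\le(1+\log_2\ell)\log(2u/\ell)$, we always have
$$\Phi\le 3\log n/\log(2u). \tag{3.1}$$
The upper bound is therefore trivial when $u>n^{\delta/4}$. We describe the estimator for $u\le n^{\delta/4}$.

### 3.1. The determinant estimator

For source task $t$, let $a_t$ and $b_t$ be the averages of $yx$ over two disjoint sets of $\lfloor m/2\rfloor$ samples. Put $H_t=a_tb_t^\top$. With whitened features, $\mathbb EH_t=\Sigma$. This is the usual split-sample moment estimator. We do not symmetrize it, so it has rank at most one. Given $N$ such matrices, define
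$$\hat D(z)=\sum_{k=0}^{\min\{N,d\}}\frac{z^k}{(N)_k}\,e_k\Big(\sum_{t=1}^NH_t\Big). \tag{3.2}$$

**Theorem 2.** *Let $H_1,\dots,H_N$ be i.i.d. $d\times d$ matrices of rank at most one, with mean $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le2$. Suppose that for every matrix $A$,*
$$\operatorname{Var}\langle A,H_t\rangle\le C_0\operatorname{tr}(A^\top\Gamma A\Gamma),\qquad \Gamma=\Sigma+I/m. \tag{3.3}$$
*There is $c_*\in(0,1/8]$, depending only on $C_0$, such that with probability at least $0.99$,*
$$\frac12\le\frac{\hat D(z)}{\det(I+z\Sigma)}\le2\qquad\text{for all }0\le z\le c_*\min\{N,\,m\sqrt{N/d}\}.$$

**Remark 1.** The logarithm of the determinant can be of order $z$, and the error in it is bounded. This precision is what lets us extrapolate beyond the stated range.

### 3.2. From the determinant to the few-shot risk

Define
$$h_R(s)=\tau-\sum_{i\le R}\frac{s\lambda_i^2}{1+s\lambda_i}.$$
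The map $s\mapsto s\,h_R(s)$ has slope in $[\delta,1]$. Hence $s\,h_R(s)=n$ has a unique root $s_R$, which lies in $[n,n/\delta]$. The next lemma is a finite-sample version of the familiar fixed-point formula for ridge regression.

**Lemma 1.** *For every instance in $\mathcal P(\infty)$ and every $R\le d$, we have $|\mathrm{risk}_R^*-n/s_R|\le C/\sqrt n$. Moreover, minimum-norm interpolation on a suitable representation of width $d$ has risk at most $\mathrm{risk}^*+Cn/d$.*

**Algorithm 1** Forecasting the optimal risk

**Require:** source data, $n$, $\delta$, and $L$ (which may be $\infty$).

1. Whiten the features using the sample covariance from $\lceil T/2\rceil$ tasks. Use only the remaining $N$ tasks below.
2. Compute the matrices $H_t$ and the mean squared label $\hat\tau$.
3. Set $z_1=\frac{c_*}{2}m\sqrt{N/d}$ and $K=\lfloor\log_{10}z_1\rfloor$. Interpolate $t\mapsto z_1^{-1}\log\hat D(z_1(1+t))$ at the $K+1$ Chebyshev nodes of $[-0.1,0.1]$, obtaining $\sum_{j\le K}\hat\varphi_jt^j$. If a logarithm is undefined, return $1$.
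4. Set $\hat M_0=N^{-1}\sum_t\operatorname{tr}H_t$ and $\hat M_j=\hat M_{j-1}+(-1)^jj\hat\varphi_j$.
5. For each integer $s\in[n,n/\delta]$, set $\hat h(s)=\hat\tau-\sum_jq_j(s)\hat M_j$. Here $q_j(s)$ are the coefficients of the polynomial $Q_s$ in (B.4).

**Return:** $n/\hat s$, where $\hat s$ minimizes $|s\hat h(s)-n|$.

The same moments show how the risk depends on the width.

**Theorem 3.** *For $T\le T_0$, there are estimates $\hat r_R$ with the following property. On every instance in $\mathcal P(\infty)$, with probability at least $3/4$,*
$$\max_{n/u\le R\le d}|\hat r_R-\mathrm{risk}^*_R|\le\frac{C\,(T_0/T)^{1/4}}{\log n}.$$

The case $R=d$ is included, so Theorem 1 shows that the threshold $T_0/\log^4n$ is optimal here too. We do not claim that the rate of decay in Theorem 3 is optimal.

### 3.3. Limits of forecasting and of learning

The lower bound in Theorem 1 rests on a statement about one spike. Let $\mathbb Q_\lambda$ be the law of the source data when $\Sigma_X=I$, $\beta=\sqrt\lambda\,g\,v$ and $\sigma^2=1-\lambda$. Here $g$ is a scalar, and $v$ is a uniformly random unit vector shared by all tasks.

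**Lemma 2.** *Let $1\le u\le n^{\delta/4}$. Suppose that $g$ is a random sign, or that $g$ is Gaussian and $d\le n^{2-\delta}$. Set $\lambda_*=c_1u/n$ for a small constant $c_1\le1$. If priors $\pi,\pi'$ on $[0,\bar\lambda]$ share their first $k\ge0$ moments and $\bar\lambda\le\lambda_*/2$, then*
$$\mathrm{TV}\Big(\int\mathbb Q_\lambda\,d\pi,\int\mathbb Q_\lambda\,d\pi'\Big)\le C(\bar\lambda/\lambda_*)^{k+1}+o(1/n).$$

For comparison, we record the barrier for learning. It is a prediction analogue of the known lower bounds for subspace recovery.

**Proposition 1.** *Consider any algorithm that maps source data to a learner as in Definition 3. There is a Gaussian instance with $\operatorname{tr}\Sigma=\sigma^2=1/2$ and $\mathrm{risk}^*\le0.81+C/\sqrt n$ on which its expected risk is at least $1-2T/T_0-n/d$.*

The zero predictor has risk one on this instance. Thus for $T_0/\log^4n\ll T\ll T_0$, the benefit of the optimal representation can always be estimated consistently, although in the worst case almost none of it can be obtained.

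## 4. Conclusion

In the linear model of Section 2, forecasting the optimal few-shot risk to a small fixed accuracy takes $\Theta(T_0/\log^4n)$ tasks, while attaining it takes $\Omega(T_0)$. For flat spectra the saving is polynomial. A pilot study below the logarithmic threshold cannot give a consistent forecast without further assumptions.

We have not optimized the constants or tested the estimator numerically. The sharp constant in the exponent remains open. So does the sample complexity for exactly Gaussian tasks when $d>n^{2-\delta}$.

## Organization of the appendix

- Section A proves Lemma 1.
- Section B proves Theorem 2, the upper bound in Theorem 1, and Theorem 3.
- Section C proves Lemma 2, the lower bound in Theorem 1, Corollary 1, and Proposition 1.

We use four classical facts from approximation theory (see, e.g., Achieser, 1956).

**(F1) Bernstein.** A polynomial of degree $k$ that is bounded by one on $[-1,1]$ is bounded by $\varrho^k$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho$.

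**(F2) Interpolation.** Interpolation at $K+1$ Chebyshev nodes has sup-norm operator norm at most $K+1$.

**(F3) Jackson.** An even $\pi$-periodic function with Lipschitz constant $B$ is uniformly within $CB/k$ of a degree-$k$ polynomial in $\cos2\theta$ whose sup-norm is no larger.

**(F4) Chebyshev.** The best uniform error of a degree-$k$ approximation to $1/(t+\cosh\theta)$ on $[-1,1]$ is $e^{-k\theta}/\sinh^2\theta$. This equals the integral of the function against some signed measure that has total variation one, lives on $k+2$ points, and annihilates polynomials of degree at most $k$.

## A. Analysis of the few-shot risk

**Proof of Lemma 1.** Change coordinates so that $\Sigma_X=I$ and $\Sigma$ is diagonal.

*Full width.* Let $X_i$ be the $i$th column of $X$, and put
$$G=X\Sigma X^\top+\sigma^2I,\qquad G_i=G-\lambda_iX_iX_i^\top,\qquad p_i=X_i^\top G_i^{-1}X_i .$$
The best estimator linear in $y$ is $\Sigma X^\top G^{-1}y$. The Sherman–Morrison formula gives
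$$\mathrm{risk}^*=\sigma^2+\sum_i\mathbb E\frac{\lambda_i}{1+\lambda_ip_i},\qquad n=\sigma^2\operatorname{tr}G^{-1}+\sum_i\frac{\lambda_ip_i}{1+\lambda_ip_i}. \tag{A.1}$$

Let $s=\mathbb E\operatorname{tr}G^{-1}$. Jensen's inequality gives $s\ge n$. By interlacing, deleting a row or a column of $X$ changes $\operatorname{tr}G^{-1}$ by at most $1/\delta$. The Efron–Stein inequality over rows then gives $\operatorname{Var}(\operatorname{tr}G^{-1})\le Cn$. Given $G_i$, the variable $p_i$ has mean $\operatorname{tr}G_i^{-1}$ and variance at most $2n/\delta^2$. Hence $\mathbb E|p_i-s|\le C\sqrt n$.

Replacing $p_i$ by $s$ changes the $i$th terms of the two sums in (A.1) by at most $\lambda_i|p_i-s|/s$ and $\lambda_i|p_i-s|$, respectively. Therefore
$$|\mathrm{risk}^*-h_d(s)|\le C/\sqrt n,\qquad |n-s\,h_d(s)|\le C\sqrt n .$$
The slope bound gives $|s-s_d|\le C\sqrt n$, which proves the claim for $R=d$.

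*Width $R$.* Let the columns of $U$ be an orthonormal basis of the row space of $\Lambda$. Given $XU$, the discarded features act as noise that is uncorrelated across samples and with $U^\top\beta$. The risk of a linear head depends only on second moments. So the full-width result applies with task covariance $U^\top\Sigma U$ and the same $\tau$.

The eigenvalues of $U^\top\Sigma U$ are bounded by $\lambda_1,\dots,\lambda_R$, with equality for the top eigenspace. Since $s\lambda^2/(1+s\lambda)$ increases in $\lambda$, that eigenspace gives the largest root, which is $s_R$.

*Interpolation.* Take $\Lambda^\top\Lambda=\Sigma+\sigma^2I/d$. Put $V=XX^\top/d$, $G'=X\Sigma X^\top+\sigma^2V$ and $\eta=\|V^{-1}-I\|$. The interpolator is $(\Sigma+\sigma^2I/d)X^\top G'^{-1}y$, and $-\eta G'\preceq G-G'\preceq\eta G'$.

By orthogonality, its excess risk given $X$ is its mean squared distance from the best linear estimator. This is at most
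$$2\|\Sigma X^\top(G'^{-1}-G^{-1})G^{1/2}\|_F^2+\frac{2\sigma^4}{d^2}\|X^\top G'^{-1}G^{1/2}\|_F^2\le2\eta^2+2(1+\eta)\frac nd .$$
Here we used $\|\Sigma X^\top G^{-1/2}\|_F^2\le\operatorname{tr}\Sigma$ and $\sigma^2V\preceq G'$. Standard Gaussian bounds give $\mathbb E\|V-I\|^4\le C(n/d)^2$ and $\mathbb E\|V^{-1}\|^4\le C$ (Vershynin, 2010; Halko et al., 2011). Hence $\mathbb E\eta^2\le Cn/d$. ∎

## B. Analysis of the estimator

### B.1. Proof of Theorem 2

Rotate so that $\Sigma=\operatorname{diag}(\lambda_i)$. Write $H_t=\Sigma+E_t$, $\gamma_i=\lambda_i+1/m$ and $D(z)=\det(I+z\Sigma)$. Let $z_0=c_*\min\{N,m\sqrt{N/d}\}$.

*An orthogonal expansion.* Let $\mu_k(M_1,\dots,M_k)$ be the coefficient of $x_1\cdots x_k$ in $e_k(\sum_ix_iM_i)$. This form is symmetric and multilinear. Since each $H_t$ has rank at most one, $e_k(\sum_tx_tH_t)$ is affine in each $x_t$. Thus
$$e_k\Big(\sum_tH_t\Big)=\sum_{|J|=k}\mu_k(H_t:t\in J).$$

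For $I\subset[N]$ and $U\subset[d]$ of the same size $j$, let $Y_{I,U}$ be the coefficient of $\prod_{t\in I}x_t$ in the principal minor of $\sum_{t\in I}x_tE_t$ indexed by $U$. Expanding minors along the diagonal matrix $\Sigma$ gives
$$\mu_k\big((E_t)_{t\in I},\Sigma,\dots,\Sigma\big)=(k-j)!\sum_{|U|=j}e_{k-j}(\Sigma_{U^c})\,Y_{I,U},$$
where $\Sigma_{U^c}$ is the complementary principal submatrix. Each $I$ lies in $\binom{N-j}{k-j}$ sets $J$, and $\binom{N-j}{k-j}(k-j)!/(N)_k=1/(N)_j$. Substituting in (3.2) yields
$$\frac{\hat D(z)}{D(z)}=\sum_{j\ge0}\frac1{(N)_j}\sum_{|I|=|U|=j}\omega_U(z)Y_{I,U},\qquad \omega_U(z)=P_U(z)\prod_{i\in U}\frac z{1+z\lambda_i}. \tag{B.1}$$
Here $P_U(z)=\mathbb P(B_U\le N-|U|)$, and $B_U$ is a sum of independent Bernoulli variables with means $z\lambda_i/(1+z\lambda_i)$, for $i\notin U$.

*The coefficients.* For $z\le z_0$, the mean and variance of $B_U$ are at most $2z\le N/4$. The term $j=0$ of (B.1) is $P_\emptyset$, which lies in $[1-2c_*,1]$ by Markov's inequality.

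For $|U|=j\ge1$, differentiation gives $zP_U'=\operatorname{Cov}(\mathbf 1\{B_U\le N-j\},B_U)$. If $j\le N/2$, the Cauchy–Schwarz and Chebyshev inequalities bound its magnitude by $\operatorname{Var}(B_U)/(N/4)\le1$. If $j>N/2$, its magnitude is at most $\sqrt N/4\le j$. In both cases,
$$|z\,\omega_U'(z)|\le2j\prod_{i\in U}\frac z{1+z\lambda_i}.$$

*The second moment.* Let $Z(z)$ be the sum of the terms with $j\ge1$ in (B.1). Terms with different $I$ are orthogonal, because the $E_t$ are independent and centered.

Each $Y_{I,U}$ is a signed sum of $(j!)^2$ distinct monomials $\prod_{t\in I}(E_t)_{i_t,i_t'}$, where $(i_t)$ and $(i'_t)$ are orderings of $U$. By (3.3), the covariance of $E_t$ is dominated by the diagonal operator with entries $C_0\gamma_i\gamma_{i'}$. This domination passes to tensor products. So for any real numbers $\alpha_U$,
$$\mathbb E\Big(\sum_U\alpha_UY_{I,U}\Big)^2\le C_0^j(j!)^2\sum_U\alpha_U^2\prod_{i\in U}\gamma_i^2 .$$

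Put
$$F(z)=\sum_i\Big(\frac{z\gamma_i}{1+z\lambda_i}\Big)^2\le4z+\frac{2dz^2}{m^2}.$$
The $j$th elementary symmetric polynomial of these summands is at most $F^j/j!$. There are $(N)_j/j!$ sets $I$, and $(N)_j\ge(N/e)^j$. Consequently, for small $c_*$,
$$\mathbb E\big(zZ'(z)\big)^2\le\sum_{j\ge1}4j^2\Big(\frac{eC_0F(z)}N\Big)^j\le C\,c_*\frac z{z_0},$$
where $C$ depends only on $C_0$. Since $Z(0)=0$,
$$\mathbb E\sup_{z\le z_0}|Z(z)|\le\int_0^{z_0}\sqrt{Cc_*z/z_0}\,\frac{dz}z=2\sqrt{Cc_*}.$$
For small enough $c_*$, Markov's inequality completes the proof. ∎

### B.2. Whitening and the variance condition

For the rest of Section B, assume $u\le n^{\delta/4}\le n^{1/8}$. Then $N\ge n$ and $z_1\asymp n/u$. Also, $m\sqrt{N/d}\le n\le N$, so the range in Theorem 2 is $[0,2z_1]$.

Step 1 uses at least $Tm/2$ Gaussian vectors. With probability $0.99$, the whitened features have covariance $S$ satisfying
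$$\|S-I\|\le C\sqrt{d/(Tm)}\le Cn^{-3/8}$$
(Vershynin, 2010). Condition on such a whitening and work in the new coordinates.

Given the task, $a_t$ and $b_t$ are independent with mean $\vartheta=S\beta$. Hence $\mathbb EH_t=\tilde\Sigma=S\Sigma_\beta S$. Its eigenvalues satisfy $|\tilde\lambda_i-\lambda_i|\le\|S-I\|\lambda_i$.

The conditional covariance of $yx$ is $(\beta^\top S\beta+\sigma^2)S+\vartheta\vartheta^\top$. So $a_t$ and $b_t$ have conditional covariance at most $\nu I$, where $\nu=C(1+\|\vartheta\|^2)/m$. It follows that
$$\operatorname{Var}(a_t^\top Ab_t)\le\operatorname{Var}(\vartheta^\top A\vartheta)+\mathbb E\big[\nu(\|A\vartheta\|^2+\|A^\top\vartheta\|^2)+\nu^2\|A\|_F^2\big].$$
Definition 1 gives $\operatorname{Var}(g^\top Bg)\le2\|B\|_F^2$ for every $B$. In particular, $\mathbb E\|A\vartheta\|^4\le3(\mathbb E\|A\vartheta\|^2)^2$. By Cauchy–Schwarz, the right side above is at most
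$$C\Big(\|\tilde\Sigma^{1/2}A\tilde\Sigma^{1/2}\|_F^2+\tfrac1m\|A\tilde\Sigma^{1/2}\|_F^2+\tfrac1m\|\tilde\Sigma^{1/2}A\|_F^2+\tfrac1{m^2}\|A\|_F^2\Big).$$
This is (3.3) for $\tilde\Sigma$.

Taking $A=I$ gives $\operatorname{Var}\hat M_0\le C(1+d/m^2)/N\le C/n$. Also $\operatorname{Var}\hat\tau\le C/n$. Thus, with overall probability at least $0.9$, the conclusion of Theorem 2 holds and
$$|\hat M_0-\operatorname{tr}\tilde\Sigma|+|\hat\tau-\tau|\le C/\sqrt n .$$
We work on this event from now on.

The function $\lambda\mapsto s\lambda^2/(1+s\lambda)$ is 1-Lipschitz. Replacing $\lambda_i$ by $\tilde\lambda_i$, with $\tau$ fixed, therefore changes each $h_R(s)$ by at most $Cn^{-3/8}$.

### B.3. Recovering moments

Define
$$x_i=\frac{z_1\tilde\lambda_i}{1+z_1\tilde\lambda_i},\quad M_j=\sum_i\tilde\lambda_ix_i^j,\quad b=\min\Big\{1,\frac{2z_1L}n\Big\},\quad k=\Big\lfloor\frac{\log n}{8\log(120/b)}\Big\rfloor. \tag{B.2}$$
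Then $x_i\in[0,b]$ and $k\le K$.

**Lemma 3.** *Every polynomial $Q(x)=\sum_{j\le k}q_jx^j$ satisfies*
$$\Big|\sum_jq_j\hat M_j-\sum_i\tilde\lambda_iQ(x_i)\Big|\le Cn^{-1/4}\max_{[0,b]}|Q|. \tag{B.3}$$

**Proof.** Let $\varphi(t)=z_1^{-1}\log\det(I+z_1(1+t)\tilde\Sigma)$. Then $\varphi(t)=\varphi(0)+z_1^{-1}\sum_i\log(1+tx_i)$. Since $x_i/z_1=\tilde\lambda_i(1-x_i)$, its Taylor coefficients satisfy
$$(-1)^jj\varphi_j=M_j-M_{j-1},\qquad |\varphi_j|\le2\qquad(j\ge1).$$

On $[-0.1,0.1]$, the degree-$K$ Taylor polynomial is within $10^{-K}$ of $\varphi$. The values interpolated in Step 3 are within $1/z_1\le10^{-K}$ of $\varphi$. By (F2), the interpolant and the Taylor polynomial differ by at most $2(K+1)10^{-K}$ on this interval.

Apply (F1) with $\varrho=1+\sqrt2$, followed by Cauchy's estimate on $|t|=0.1$. This gives
$$|\hat\varphi_j-\varphi_j|\le2(K+1)4^{-K}10^j\le Cz_1^{-1/2}10^j .$$
Summing, $|\hat M_j-M_j|\le Cn^{-3/8}20^j$.

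Next apply (F1) to $[0,b]$ with $\varrho=3+\sqrt8$, and Cauchy's estimate on $|x|=b$. This gives $|q_j|\le6^kb^{-j}\max_{[0,b]}|Q|$. The lemma follows because $(120/b)^k\le n^{1/8}$. ∎

### B.4. Proof of the upper bound in Theorem 1

For $s\in[n,n/\delta]$, put $\kappa=s/z_1-1>0$. Then
$$\frac{s\tilde\lambda_i}{1+s\tilde\lambda_i}=1-\frac{1-x_i}{1+\kappa x_i}.$$
Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$, and define
$$Q_s(x)=1-\frac{1-x}{1+\kappa x}\left(1-\frac{\mathsf C_k(1-2x/b)}{\mathsf C_k(1+2/(\kappa b))}\right). \tag{B.4}$$
The bracket vanishes at $x=-1/\kappa$, so $Q_s$ is a polynomial of degree at most $k$. It is bounded by two on $[0,b]$.

Since $\kappa b\le C\ell$, the distance from $Q_s$ to $1-(1-x)/(1+\kappa x)$ on $[0,b]$ is at most
$$1/\mathsf C_k\big(1+2/(\kappa b)\big)\le2e^{-ck/\sqrt\ell}.$$
Since $1/b\le Cu/\ell$, we have $k/\sqrt\ell\ge c\Phi-1$. Lemma 3 now gives
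$$\max_s|\hat h(s)-h_d(s)|\le\epsilon_1:=Ce^{-c\Phi}+Cn^{-1/4}.$$

Comparing $\hat s$ with $\lfloor s_d\rfloor$ shows that $|\hat s\,h_d(\hat s)-n|\le1+2n\epsilon_1/\delta$. By the slope bound,
$$|n/\hat s-n/s_d|\le C(\epsilon_1+1/n). \tag{B.5}$$
Lemma 1 completes the proof, since $\Phi\le\log_2n$ lets us absorb the powers of $n$ into $Ce^{-c\Phi}$. The main computations are one whitening, one characteristic polynomial and one interpolation. ∎

### B.5. Proof of Theorem 3

The claim is trivial if $u>n^{\delta/4}$. Otherwise take $L=\infty$, so that $b=1$ and $k\asymp\log n$. For $t\ge0$, let
$$\chi_{s,t}(x)=\Big(\frac v{1+v}-\frac{st}v\Big)_+,\qquad v=\frac s{z_1}\cdot\frac x{1-x},$$
extended continuously to $[0,1]$. The variational formula for the sum of the $R$ largest terms gives
$$\sum_{i\le R}\frac{s\tilde\lambda_i^2}{1+s\tilde\lambda_i}=\min_{0\le t\le2/R}\Big\{Rt+\sum_i\tilde\lambda_i\chi_{s,t}(x_i)\Big\}. \tag{B.6}$$
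The restriction $t\le2/R$ is valid because $\operatorname{tr}\tilde\Sigma\le2$.

Put $a=s/z_1\asymp u$ and $x=\sin^2\theta$. For $R\ge n/u$ we have $st\le Ca$. Where $\chi_{s,t}$ is positive, we also have $st/v^2\le1/(1+v)$. Hence
$$\Big|\frac{d\chi_{s,t}}{dv}\Big|\le C\min\Big\{\frac1{1+v},\frac a{v^2}\Big\},\qquad \Big|\frac{dv}{d\theta}\Big|=2\sqrt{av}\,(1+v/a).$$
Treating $v\le a$ and $v>a$ separately shows that $\chi_{s,t}$ is $C\sqrt u$-Lipschitz in $\theta$.

By (F3) and Lemma 3, we can estimate the sum on the right of (B.6) within $C\sqrt u/\log n$, uniformly in $s$ and $t$. Minimizing over $t$ estimates $h_R(s)$ with the same error. The argument for (B.5), together with Lemma 1, finishes the proof. ∎

## C. Analysis of the lower bounds

### C.1. Proof of Lemma 2

Here $T\ge n^{1+\delta/2}$, $\lambda_*\le n^{-7/8}$ and $Tm^2\lambda_*^2=c_1^2d$. Let $g=(g_1,\dots,g_T)$ collect the task coefficients, and put $f_t=g_t^2-1$. We condition on the event
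$$\mathcal G=\Big\{\max_tg_t^2\le12\log n,\ \ \sum_tg_t^8\le106\,T\Big\},$$
which does not depend on $\lambda$. It always holds for random signs. In the Gaussian case $T\le n^4$, so a union bound and Chebyshev's inequality give $\mathbb P(\mathcal G^c)=o(1/n)$. The conditioning therefore costs $o(1/n)$ in total variation.

*The likelihood ratios.* Let $\mathcal L_\lambda$ be the density of the conditioned law with respect to $\mathbb Q_0$. Given $g_t$ and $v$, a sample $(x,y)$ is Gaussian with covariance $I+\Delta$, where
$$\Delta=\begin{pmatrix}0&\sqrt\lambda\,g_tv\\ \sqrt\lambda\,g_tv^\top&\lambda f_t\end{pmatrix},\qquad\|\Delta\|<1 .$$
Under the standard Gaussian, two such likelihood ratios have inner product $\det(I-\Delta\Delta')^{-1/2}$. With $\zeta=\sqrt{\lambda\lambda'}$ and $\rho=v^\top v'$, a two-dimensional computation gives
$$\det(I-\Delta\Delta')=(1-\zeta\rho g_tg_t')^2-\zeta^2f_tf_t'.$$
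Thus $\mathbb E_{\mathbb Q_0}[\mathcal L_\lambda\mathcal L_{\lambda'}]=\Psi(\zeta)$, where
$$\Psi(\zeta)=\mathbb E\prod_{t=1}^T\big[(1-\zeta\rho g_tg_t')^2-\zeta^2f_tf_t'\big]^{-m/2}.$$
The expectation is over independent copies $(v,g)$ and $(v',g')$, each conditioned on $\mathcal G$. The function $\Psi$ is analytic on a neighborhood of the complex disk $|\zeta|\le\lambda_*$. It is even because $\rho$ is symmetric.

*A bound on the disk.* On $\mathcal G$, the sums $\sum_t(g_tg_t')^2$ and $\sum_t(f_tf_t')^2$ are at most $CT$. Expanding the logarithm to first order shows that the log-modulus of the product is at most
$$m\lambda_*|\rho|\,|\langle g,g'\rangle|+Cm\lambda_*^2T\rho^2+\Big[\tfrac m2\operatorname{Re}(\zeta^2)\langle f,f'\rangle+Cm\lambda_*^4T\Big]. \tag{C.1}$$
The bracket is absent for random signs, since then $f=0$.

For small $c_1$, the first two terms sum to at most $d\rho^2/4+c_1\langle g,g'\rangle^2/T$. The overlap $\rho$ is independent of $g,g'$ and satisfies $\mathbb Ee^{d\rho^2/4}\le\sqrt2$.

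Fix $g\in\mathcal G$, and remove the conditioning on $g'$ at the cost of a factor two. Since $\|g\|^2\le4T$, the variable $\langle g,g'\rangle$ is sub-Gaussian with variance proxy $4T$. Hence $\mathbb E\exp(2c_1\langle g,g'\rangle^2/T)\le C$.

It remains to control the bracket in the Gaussian case. There $d\lambda_*^2\le1$, so $Tm^2\lambda_*^4\le1$. The numbers $\alpha_t=m\operatorname{Re}(\zeta^2)f_t$ then satisfy $|\alpha_t|\le1/4$ and $\sum_t\alpha_t^2\le C$. Therefore
$$\mathbb E\exp\Big(\sum_t\alpha_tf_t'\Big)\le\exp\Big(2\sum_t\alpha_t^2\Big)\le C .$$
By Cauchy–Schwarz, (C.1) gives $|\Psi|\le C$ on the disk in both cases.

*Moment matching.* Write $\Psi(\zeta)=\sum_j\psi_j\zeta^{2j}$. Cauchy's estimate gives $|\psi_j|\le C\lambda_*^{-2j}$. Hence
$$\Big\|\int\mathcal L_\lambda\,d(\pi-\pi')\Big\|^2_{L^2(\mathbb Q_0)}=\sum_{j>k}\psi_j\Big(\int\lambda^j\,d(\pi-\pi')\Big)^2\le C(\bar\lambda/\lambda_*)^{2k+2}.$$
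The $L^2$ norm bounds the total variation distance. ∎

### C.2. Proof of the lower bound in Theorem 1

Extra tasks cannot increase the minimax error. If $u>n^{\delta/4}$, raise $T$ to $\lceil T_0n^{-\delta/2}\rceil$. At that value $\Phi\le C$ by (3.1), so the bound proved below is a positive constant. We may therefore assume $u\le n^{\delta/4}$.

We use the usual testing argument. Suppose two priors on instances give data laws within total variation $0.1$. Suppose also that each prior, with probability $0.95$, produces an instance in $\mathcal P(L)$ whose risk lies in a given interval. If the two intervals are more than $2\epsilon$ apart, then $\epsilon^*\ge\epsilon$. Otherwise an estimator would give a test with total error at most $0.6$, while every test has total error at least $0.9$.

Let $c_2$ be a small constant, fixed below.

**Case 1: $\Phi>c_2\log n$.** Compare $\mathbb Q_0$ with $\mathbb Q_\lambda$ for $\lambda=c/n$. For small $c$, Lemma 2 with $k=0$ puts them within distance $0.1$. By (A.1), the first risk is one and the second is at most $1-c'/n$, for a constant $c'>0$. Thus $\epsilon^*\ge c'/(3n)\ge(c'/3)\,e^{-\Phi/c_2}$.

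**Case 2: $\Phi\le c_2\log n$.** Set
$$c_0=c_1/8,\qquad k=\lceil2\log n/\log(2u/\ell)\rceil .$$

*Scalar priors.* Apply (F4) to $1/(w+1)$ on the interval $[c_0,c_0(1+\ell)]$. After rescaling, $\cosh\theta=1+\xi$, where $\xi=2(1+c_0)/(c_0\ell)$. We obtain a signed measure $\nu$ of total variation one, supported on $k+2$ points $w_j$, which annihilates polynomials of degree at most $k$. Since $\theta\le\sqrt{2\xi}$, it satisfies
$$\int\frac{\nu(dw)}{w+1}=\frac{e^{-k\theta}}{(1+c_0)(2+\xi)}\ge c\,e^{-C\Phi}.$$
Such a measure is a multiple of a divided difference. So $\int\nu(dw)/(w+a)$ is a constant times $\prod_j(w_j+a)^{-1}$, which decreases in $a>0$. It follows that
$$\int\frac{\nu(dw)}{1+sw/n}\ge c\,e^{-C\Phi}\qquad\text{for all }s\in[n,2n]. \tag{C.2}$$

Write $\nu=\nu_+-\nu_-$, where each part has mass $1/2$. Define $\pi_\pm(dw)=(2c_0/w)\,\nu_\pm(dw)$ on the interval, and put the remaining mass at zero. These are probability measures on $[0,2c_0\ell]$. They have mean $c_0$ and share their first $k+1$ moments.

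*Priors on instances.* Draw $\omega_1,\dots,\omega_n$ independently from $\pi_+$, or independently from $\pi_-$. Draw independent uniform unit vectors $v_1,\dots,v_n$. With $\mu_i=\omega_i/n$, set
$$\Sigma_X=I,\qquad\beta=\sum_{i=1}^n\sqrt{\mu_i}\,g_iv_i,\qquad\sigma^2=1-\sum_i\mu_i .$$
If $\sum_i\mu_i>1/2$, use pure noise instead.

*The data laws are close.* Change the law of one $\omega_i$ at a time from $\pi_-$ to $\pi_+$. At step $i$, condition on the other $\omega_j$. By Bernstein's inequality, $\sum_{j\ne i}\mu_j\le1/4$ except with probability $e^{-cn/\ell}$.

On this event the source data can be simulated from $\mathbb Q_{2\mu_i}$. Divide its labels by $\sqrt2$, add the contributions of the other spikes, and add independent noise of variance $1/2-\sum_{j\ne i}\mu_j$. This procedure uses neither $\mu_i$ nor $v_i$.

We have $2\mu_i/\lambda_*\le\ell/(2u)$. By data processing and Lemma 2, the total variation over all $n$ steps is at most
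$$n\Big[C\big(\ell/(2u)\big)^{k+1}+o(1/n)+e^{-cn/\ell}\Big]=o(1).$$

*The risks are separated.* Define
$$h_\pm(s)=1-c_0+2c_0\int\frac{\nu_\pm(dw)}{1+sw/n},$$
and let $s_\pm\in[n,2n]$ solve $s\,h_\pm(s)=n$. The maps $s\mapsto s\,h_\pm(s)$ have slopes in $[1/2,1]$. By (C.2),
$$|s_+-s_-|\ge s_+|h_+(s_+)-h_-(s_+)|\ge c\,n\,e^{-C\Phi}.$$
Therefore $|n/s_+-n/s_-|\ge c\,e^{-C\Phi}$. Choose $c_2$ so that this bound is at least $cn^{-\delta/4}$.

With probability $1-o(1)$, the Gram matrix of $v_1,\dots,v_n$ is within $C\sqrt{n/d}$ of the identity in operator norm (Vershynin, 2010). The top $n$ eigenvalues of $\Sigma$ then agree with the sorted $\mu_i$ up to factors $1\pm Cn^{-\delta/2}$. In particular, the instance lies in $\mathcal P(L)$.

The variable $1-\sum_is_\pm\mu_i^2/(1+s_\pm\mu_i)$ has mean $h_\pm(s_\pm)$ and variance at most $C\ell/n$. Hence, with probability at least $0.95$, the instance lies in $\mathcal P(L)$ and
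$$|h_d(s_\pm)-h_\pm(s_\pm)|\le Cn^{-\delta/2}.$$
The slope bound and Lemma 1 give $|\mathrm{risk}^*-n/s_\pm|\le Cn^{-\delta/2}$. This is negligible compared with the separation, so the testing argument applies. ∎

### C.3. Proof of Corollary 1

For small $\epsilon$, Theorem 1 shows that $\Phi\ge C\log(1/\epsilon)$ is sufficient and $\Phi\ge c\log(1/\epsilon)$ is necessary. If $L=\infty$, then $\Phi=(T/T_0)^{1/4}\log_2n$. If $L$ is fixed, then (3.1) gives
$$\frac{\log n}{\sqrt L\,\log(2u)}\le\Phi\le\frac{3\log n}{\log(2u)}.$$
Solving for $T=T_0/u^2$ gives the two rows of Table 1. The condition $\epsilon\ge n^{-c}$, with $c$ small, ensures that the sufficient condition can be met with $u\ge2$. ∎

### C.4. Proof of Proposition 1

Use the construction of Section C.2 with Gaussian $g_i$ and all $\mu_i=1/(2n)$. By concavity, $h_d(s)\le\frac12+\frac12(1+s/(2n))^{-1}$. Hence $n/s_d\le(1+\sqrt5)/4<0.81$, and Lemma 1 gives the bound on $\mathrm{risk}^*$.

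As before, the source data can be simulated from $\mathbb Q_{1/n}$ with spike $v_i$. For symmetric $\Delta\succeq-I/2$, we have $\mathrm{KL}(\mathcal N(0,I+\Delta)\,\|\,\mathcal N(0,I))\le\|\Delta\|_F^2/2$. For the labels of one task, $\Delta=(zz^\top-I)/n$ with $z\sim\mathcal N(0,I_m)$. The mutual information between $v_i$ and the source data is therefore at most
$$\mathcal I=\frac{Tm(m+1)}{2n^2}\le\frac{dT}{T_0}.$$

Let $\bar\Sigma$ be the posterior mean of $\Sigma$. Let $A$ be $2n\bar\Sigma$ with its eigenvalues truncated at one, so that $\operatorname{tr}A\le n$. The risk of a linear head is affine in $\Sigma$. Its posterior risk is thus at least the optimal risk for $\bar\Sigma$. In (A.1) we have $\mathbb Ep_i\le2n$, so by Jensen's inequality this optimal risk is at least $1-\langle\bar\Sigma,A\rangle$.

For fixed $A$ and a uniform unit vector $v$, comparison with a Gaussian vector gives $\log\mathbb E\exp(d\,v^\top Av/4)\le\operatorname{tr}A/2$. The variational formula for relative entropy then yields $\mathbb E\,v_i^\top Av_i\le(4\mathcal I+2n)/d$. Consequently,
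$$\mathbb E\langle\bar\Sigma,A\rangle=\mathbb E\langle\Sigma,A\rangle=\frac1{2n}\sum_i\mathbb E\,v_i^\top Av_i\le\frac{2T}{T_0}+\frac nd .$$
The risk bound holds on average over $v_1,\dots,v_n$, and hence for some choice of them. ∎
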